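# Tight Candidate Sets for Qualitative Markov Decision Processes at Every Discount Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

A Markov Decision Process described by stochastic dominance constraints stands for many quantitative worlds, each with its own optimal actions. Epshteyn and DeJong (2006) compute a set containing an optimal policy for every such world. Their guarantee applies only to a myopic criterion and does not limit what else the set contains. We give an algorithm which, for any discount factor $\alpha$, brackets the possibly optimal actions from both sides. Its outer set contains all of them, and each of its members is $\varepsilon$-optimal in some world. Its inner set contains only possibly optimal actions and includes an $\varepsilon$-optimal policy for every world. For systems driven by noise of unknown distribution, the running time is polynomial, with exponent $O(\log|A|/((1-\alpha)^2\varepsilon^2))$, however many states and unknown parameters there are. No algorithm can lower any of the three powers in this exponent unless 3SAT can be solved in time $2^{O(n^{1-\delta})}$ for some $\delta>0$.

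## 1. Introduction

An expert who cannot supply the transition probabilities of a Markov Decision Process (MDP) can often compare them. Such comparisons leave many worlds possible, but they may still rule out most actions before the agent has tried any. The main theorem of Epshteyn and DeJong (2006, Theorem 4.2) makes this precise: their qualitative policy iteration keeps a set of candidate actions which contains an optimal policy for every consistent world.

That theorem has two limitations. First, optimality is *myopic*: any chance of an earlier reward outweighs all later rewards. Suppose that a car must choose between two roads. The first pays once, with an unknown probability $p>0$. The second starts paying one step later and pays forever. The myopic criterion discards the second road, although under any discount factor $\alpha$ it is the better one whenever $p<\alpha/(1-\alpha)$.

Second, the guarantee is one-sided. An algorithm that discards nothing also satisfies it. Even under the myopic criterion, qualitative policy iteration can keep an action which is worse than another by a fixed margin in every consistent world (Section 5).

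We address both limitations. For every domain theory and every discount factor, we construct an inner and an outer approximation of the set of possibly optimal actions, each accurate to a prescribed $\varepsilon$. The construction rests on one fact. As seen from any one state, every consistent world can be imitated by an average of

$$K=O\!\left(\frac{\log|A|}{(1-\alpha)^2\varepsilon^2}\right)$$

extreme worlds. This number depends neither on the state space nor on the dimension of the uncertainty, and it is optimal up to a constant factor. It yields a polynomial-time approximation scheme for the noise model behind Epshteyn and DeJong's experiments, and for theories whose comparisons refer to one ranking of the states.

Section 2 reviews earlier work and Section 3 defines the model. Section 4 contains the algorithm and the main theorem. Section 5 treats efficient cases and the myopic criterion, Section 6 proves the lower bounds, and Section 7 concludes.

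## 2. Related Work

Actions that are optimal in some consistent model are called E-admissible in decision theory (Troffaes, 2007). For MDPs, a closely related notion is the never-worse relation. It is coNP-complete when only supports are known (Le Roux & Pérez, 2018), and complete for the universal theory of the reals in parametric models (Engelen et al., 2023). The efficient pruning rules in those papers are sound, but carry no bound on how bad a surviving action can be.

Song and Marrero (2026) seek action sets in which *every* selection is near-optimal, and prove that finding a violating model is NP-hard. Engelen et al. (2026) seek portfolios containing a near-optimal policy for each model, which is the goal of our inner set. They prove hardness of the exact problems and build portfolios from a parameter grid, whose size is exponential in the number of parameters. We are not aware of an earlier polynomial-time approximation scheme for possibly optimal actions under shared noise of unbounded dimension.

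Enumerating sparse averages is a familiar method for games (Althöfer, 1994; Lipton et al., 2003). Its usual analysis, a union bound, would put $\log|S|$ in our exponent and give quasi-polynomial time. For polynomials of fixed degree on a simplex, the method gives a polynomial-time scheme (de Klerk et al., 2006; 2015). This covers one fixed policy over a finite horizon, whereas we must compare maxima over exponentially many policies. Sparse sampling (Kearns et al., 2002) is independent of $|S|$, but it draws new samples at each node of a search tree, so it does not produce a single consistent world.

Our analysis borrows the collision bound of Diaconis and Freedman (1980) and the control of adaptive bias by mutual information (Russo & Zou, 2016; see also Brandão & Harrow, 2013). Our lower bound borrows block assignments and a test that forces uniformity from work on games (Aaronson et al., 2014; Braverman et al., 2015), as well as the fourth moment method (Berger, 1997).

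## 3. Preliminaries

Let $S$ be a finite set of states and $A$ a set of $q\ge2$ actions. A nonempty subset of $A$ is available in each state. A *world* $M=(P,r)$ consists of transition probabilities $P(s'|s,a)$ and rewards $r(s,a)\in[0,1]$. Worlds are averaged coordinatewise.

The return of a run is $\sum_{t\ge1}w_t\,r(s_t,a_t)$, where the weights $w_t\ge0$ sum to one. Unless stated otherwise, we use the discounted criterion $w_t=(1-\alpha)\alpha^{t-1}$ with $\alpha\in(0,1)$, and put $h=1/(1-\alpha)$. In Section 5 we also use the criterion which puts all weight on one step $h$. Both satisfy

$$\sum_t w_t\,t=h,\qquad \sum_t w_t\,\frac{t(t-1)}2\le h^2. \tag{1}$$

A *candidate set* $\Pi$ assigns a nonempty set $\Pi(s)$ of available actions to each state. We write $V_M(s)$ for the best expected return from $s$, $Q_M(s,a)$ for the best return of a policy starting with $a$, and $V^\Pi_M(s)$ for the best return of a policy confined to $\Pi$. Each of these three functions of $M$ is called a *restricted value* at $s$. In each case a deterministic Markov policy attains the maximum over all randomized history-dependent policies obeying the restriction (Puterman, 1994). The *gap* of $a$ at $s$ is $V_M(s)-Q_M(s,a)$.

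**Definition 3.1.** A *domain theory* is a nonempty convex set $\mathcal M$ of worlds, called *consistent*, whose closure is the convex hull of finitely many rational worlds $M_1,\dots,M_D$, called *corners*. The set $\Pi^*(s)$ of *possibly optimal* actions consists of those with gap zero at $s$ in some consistent world.

This includes every theory in the sense of Epshteyn and DeJong, with rewards scaled into $[0,1]$. A dominance statement is a list of inequalities $P(U|s,a)\ge P(U|s',a')$ for certain sets $U$ of states. Strict dominance adds that their sum is strict. Reward comparisons and prescribed sets of successors are also weak or strict linear conditions.

A convex set contains the relative interior of its closure. Therefore $(1-\lambda)M+\lambda M^\circ$ is consistent whenever $M$ is in the closure, $M^\circ$ is in its relative interior, and $0<\lambda\le1$ (Rockafellar, 1970, Section 6). The average of all the corners is such an $M^\circ$.

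**Definition 3.2.** A *noise theory* is given by a table of successors $f(s,a,\omega)$, for $\omega$ in a finite set $\Omega$, and a ranking of the rewards with ties allowed. The noise $\omega$ is drawn independently at each step from one unknown distribution of full support. The lowest reward is normalized to $0$ and the highest to $1$.

A corner of a noise theory fixes $\omega$ and gives reward $1$ exactly to the pairs above some rank. Thus $D$ is at most the size of the table. The mountain car and cart-pole theories of Epshteyn and DeJong have this form: $\Omega$ is the set of intervals into which the grid boundaries cut the range of the uncertain force.

**Lemma 3.3.** *If $M'=(1-\lambda)M+\lambda M''$ for worlds $M,M''$ and $\lambda\in[0,1]$, then $|F(M')-F(M)|\le\lambda h$ for every restricted value $F$.*

*Proof.* A step of $M'$ can be generated by using $M''$ with probability $\lambda$ and $M$ otherwise. Under a fixed policy, the expected rewards at step $t$ in $M$ and $M'$ therefore differ by at most $\lambda t$. Sum using (1), and maximize over policies. $\square$

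## 4. Discounted Qualitative MDP

If a world is replaced by an average of randomly sampled corners, an optimal agent will exploit the sampling error. The next lemma limits its gain. The idea is that $t$ actions carry at most $t\ln q$ nats of information about the sample, however large the state space is.

For a distribution $\mu$ on $\{1,\dots,D\}$, let $M_\mu=\sum_\omega\mu(\omega)M_\omega$. For $z\in\{1,\dots,D\}^K$, let $M_z=\frac1K\sum_iM_{z_i}$.

**Lemma 4.1.** *Let $Z=(Z_1,\dots,Z_K)$ be independent samples from $\mu$. Every restricted value $F$ satisfies*

$$-\frac{h^2}{K}\ \le\ \mathbb E\,F(M_Z)-F(M_\mu)\ \le\ \frac{h^2}{K}+h\sqrt{\frac{\ln q}{2K}}.$$

*Proof.* Write $M_\omega=(P_\omega,r_\omega)$. For each $z$, fix a deterministic Markov policy $\pi_z$ obeying the restriction in $F$. For each $t$, draw the following independently of each other and of $Z$:

- a uniform index $J_t\in\{1,\dots,K\}$;
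- a spare sample $Y_t\sim\mu$;
- a table $U_t$ whose entry $U_t(\omega,s,a)$ has distribution $P_\omega(\cdot|s,a)$.

We define two runs from the initial state of $F$. Both choose $a_t$ by $\pi_Z$, select a corner $W_t$, collect $r_{W_t}(s_t,a_t)$, and move to $U_t(W_t,s_t,a_t)$.

In the *first run*, $W_t=Z_{J_t}$. Given $Z$, this is a run of $\pi_Z$ in $M_Z$. In the *second run*, $W_t=Z_{J_t}$ if $J_t\notin\{J_1,\dots,J_{t-1}\}$, and $W_t=Y_t$ otherwise. The runs agree through step $t$ unless an index repeats, which has probability at most $t(t-1)/(2K)$. By (1), their expected returns differ by at most $h^2/K$.

From now on, variables refer to the second run. Let $G_t=(J_j,W_j,U_j)_{j<t}$, and call $i$ *unused* if $i\notin\{J_1,\dots,J_{t-1}\}$. Given the indices, $G_t$ depends on $Z$ only through the used coordinates. Hence, given $G_t$, the unused $Z_i$ are independent with distribution $\mu$. In particular, $W_t$ has distribution $\mu$ given $G_t$.

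*Lower bound.* Let every $\pi_z$ be one and the same policy attaining $F(M_\mu)$. Then $(s_t,a_t)$ is a function of $G_t$, so the second run has expected return $F(M_\mu)$. The first has expected return at most $\mathbb E F(M_Z)$. This proves the left inequality.

*Upper bound.* Let $\pi_z$ attain $F(M_z)$, so that the first run has expected return $\mathbb EF(M_Z)$. Put $a_{1:t}=(a_1,\dots,a_t)$. The pair $(J_t,Y_t)$ is independent of $(Z,G_t,a_{1:t})$. So the distribution of $W_t$ given $(G_t,a_{1:t})$ is $\frac1K\sum_i\nu_i$, where $\nu_i$ is the conditional distribution of $Z_i$ if $i$ is unused, and $\nu_i=\mu$ otherwise.

Condition on any value of $G_t$. Writing $I$ for mutual information, independence of the unused samples gives

$$\mathbb E\sum_i \mathrm{KL}(\nu_i\|\mu)=\sum_{i\text{ unused}}I(Z_i;a_{1:t})\le I\big((Z_i)_{i\text{ unused}};a_{1:t}\big)\le t\ln q .$$

The history $X_t=(s_1,a_1,W_1,\dots,s_t,a_t)$ is a function of $(G_t,a_{1:t})$. Apply convexity of relative entropy, first to the average over $i$ and then to the coarser conditioning. This yields

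$$\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(W_t\mid X_t)\,\big\|\,\mu\big)\le \frac{t\ln q}{K}. \tag{2}$$

Now define a *third run*. It draws $a_t$ from the second run's conditional distribution given $(X_{t-1},W_{t-1},s_t)$, using any permitted action if this history has probability zero in the second run. It then draws a fresh $W_t\sim\mu$, collects $r_{W_t}(s_t,a_t)$, and draws $s_{t+1}\sim P_{W_t}(\cdot|s_t,a_t)$. Given its states and actions so far, its expected reward and its transition probabilities are those of $M_\mu$. It uses only permitted actions, so its expected return is at most $F(M_\mu)$.

The second run also draws $s_{t+1}$ from $P_{W_t}(\cdot|s_t,a_t)$, because $U_t$ is independent of $(X_t,W_t)$. Thus the second and third runs differ only in the conditional distributions of the $W_t$. By the chain rule and (2), the relative entropy of $(X_t,W_t)$ in the second run with respect to the third is at most

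$$\sum_{j\le t}\frac{j\ln q}{K}\le\frac{t^2\ln q}{K}.$$

By Pinsker's inequality, the expected rewards at step $t$ differ by at most $t\sqrt{\ln q/(2K)}$. Summing with (1) and adding $h^2/K$ proves the right inequality. $\square$

Lemma 4.1 leads to the algorithm in Figure 1, which solves every average of $K$ corners. Each average is first moved slightly toward the interior, so that it also satisfies the expert's strict statements. We call the resulting $T_z$ a *test world*.

```
QUALITATIVE BRACKETING(corners M_1, ..., M_D; accuracy ε)
1. K ← ⌈8 h² (ln q) / ε²⌉;   λ ← ε/(8h)
2. M° ← (M_1 + ... + M_D)/D
3. for all states s:  Π⁻(s) ← ∅;  Π⁺(s) ← ∅
4. for all z ∈ {1, ..., D}^K
5.    do solve the MDP  T_z = (1−λ) M_z + λ M°
6.       for all states s
7.          do add to Π⁻(s) one action with gap 0 in T_z
8.             add to Π⁺(s) all actions with gap ≤ ε in T_z
9. return Π⁻, Π⁺
```

*Figure 1.* Qualitative Bracketing Algorithm

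**Theorem 4.2.** *For every domain theory, every $\alpha\in(0,1)$ and every $\varepsilon\in(0,1]$, the algorithm solves $D^K$ ordinary MDPs, where $K=\lceil8\ln q/((1-\alpha)^2\varepsilon^2)\rceil$. Its output has the following properties.*

*(a) $\Pi^-(s)\subseteq\Pi^*(s)\subseteq\Pi^+(s)$ for all $s$. In particular, $\Pi^+$ contains every optimal stationary policy of every consistent world.*

*(b) Every action in $\Pi^+(s)$ has gap at most $\varepsilon$ at $s$ in some consistent world.*

*(c) In every consistent world, $\Pi^-$ contains a policy whose value is within $\varepsilon$ of optimal at all states.*

*Proof.* Test worlds are consistent, by the remark after Definition 3.1. This proves (b) and the first inclusion in (a).

Let $M=M_\mu$ be consistent, and draw $Z$ as in Lemma 4.1. For any two restricted values $F$ and $F'$, Lemmas 4.1 and 3.3 give

$$\begin{aligned}\Big|\mathbb E\big[F(T_Z)-F'(T_Z)\big]-\big[F(M)-F'(M)\big]\Big|&\le\frac{2h^2}{K}+h\sqrt{\frac{\ln q}{2K}}+2\lambda h\\&\le\frac{\varepsilon^2}{4\ln2}+\frac\varepsilon4+\frac\varepsilon4\ \le\ 0.9\,\varepsilon.\end{aligned}\tag{3}$$

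Suppose that $a$ has gap zero at $s$ in $M$. Take $F=V(s)$ and $F'=Q(s,a)$. By (3), the expected gap of $a$ in $T_Z$ is at most $\varepsilon$. So its gap is at most $\varepsilon$ in some test world, and $a\in\Pi^+(s)$. This completes (a).

The output $\Pi^-$ does not depend on $Z$, so we may take $F=V(s)$ and $F'=V^{\Pi^-}(s)$. These agree in every test world, because line 7 puts an optimal policy of that world into $\Pi^-$. By (3), $V_M(s)-V_M^{\Pi^-}(s)\le\varepsilon$ for every $s$. One stationary policy attains $V_M^{\Pi^-}$ at all states, which proves (c). $\square$

The outer set never loses an optimal action, but it may keep one that comes close to a tie in a single world. The inner set keeps only actions that are exactly optimal somewhere, at a cost of at most $\varepsilon$ in value. If $\mathcal M$ is closed, each gap attains its minimum over $\mathcal M$, so $\Pi^+=\Pi^*$ for all sufficiently small $\varepsilon$.

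## 5. Efficient Cases and the Myopic MDP

Let $N$ be the size of the input, including the rational numbers $\alpha$ and $\varepsilon$. A *ranked theory* consists of sets of successors, comparisons between rewards, and dominance statements which all refer to one total order on $S$, such as height on a mountain. It may have exponentially many corners.

**Corollary 5.1.** *For a noise theory, sets satisfying Theorem 4.2(a)–(c) can be computed in time $N^{K+O(1)}$. For a ranked theory, they can be computed in polynomial time when $\alpha$, $q$ and $\varepsilon$ are fixed.*

*Proof.* For a noise theory, $D\le N$, and each MDP is solved by linear programming.

Consider a world in the closure of a ranked theory, and draw one uniform $\theta\in(0,1)$. Send each state-action pair to the $\theta$-quantile of its successor distribution. Give it reward $1$ if $r(s,a)>\theta$, and $0$ otherwise. The resulting deterministic world satisfies all the weak constraints, and its expectation is the original world. Hence all vertices of the closure have coordinates in $\{0,1\}$. Take them as the corners.

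Choose $L$ with $\alpha^L\le\varepsilon/20$. From a given state $s$, at most $(Kq)^L$ state-action pairs can occur in the first $L$ steps of $M_z$. There are polynomially many ways to prescribe successors and binary rewards for at most $(Kq)^L$ pairs. Each prescription defines a face of the closure, and linear programming finds a vertex of that face if it is nonempty. Run the algorithm on the vertices so found, taking for $M^\circ$ a relative interior point of the whole closure, also found by linear programming.

For every $s$ and $z$, each corner in $z$ can be replaced by a listed vertex that agrees with it on all the pairs just described. This changes each restricted value at $s$ by at most $\alpha^L$. So, state by state, (3) holds with right side $0.9\varepsilon+2\alpha^L\le\varepsilon$. This is all that the proof of Theorem 4.2 uses. $\square$

The myopic criterion compares the sequences of expected rewards lexicographically. Theorem 4.2 can cover it together with all discount factors up to $\alpha$. Suppose, as Epshteyn and DeJong do, that transitions and rewards are constrained separately. For each corner, add a copy in which every transition leads to an absorbing state of reward zero. Mixing in these copies with weight $1-\theta$ simulates the discount factor $\theta\alpha$. The resulting $\Pi^+$ therefore contains all optimal stationary policies for all discount factors in $(0,\alpha]$. These include the myopic optimal ones, which are optimal for every sufficiently small discount factor.

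The myopic criterion also admits a two-sided guarantee of its own.

**Corollary 5.2.** *Suppose that all consistent worlds have the same possible transitions and the same pairs of reward zero. Let $h$ be the first step at which a positive reward is possible from $s$. Run the algorithm with all weight on step $h$. Then $\Pi^+(s)$ contains every action that is myopically optimal at $s$ in some consistent world. For each of its actions, there is a consistent world in which component $h$ of that action's myopic value is within $\varepsilon$ of the best.*

*Proof.* All earlier components vanish under every policy. So a myopically optimal policy maximizes the expected reward at step $h$, and its first action has gap zero. The proofs of Theorem 4.2(b) and of the inclusion $\Pi^*\subseteq\Pi^+$ use the weights only through (1). $\square$

Intersecting this set with the output of qualitative policy iteration preserves that algorithm's guarantee, and can remove actions which it keeps. For example, let the noise be $1$ or $2$, with probabilities $p$ and $1-p$. Action $a$ reaches a state $u$ on noise $1$, and $u$ leads to the goal on noise $2$. Action $b$ always reaches a state $v$, where the agent gets to the goal by guessing the next noise value. All other outcomes lead to a state of value zero.

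Both guesses remain candidates at $v$, and one of them is incomparable with the move from $u$. The dominance tests therefore leave $u$ and $v$ unordered and keep $a$. Yet $a$ succeeds with probability $p(1-p)\le\frac14$, and $b$ with probability $\max(p,1-p)\ge\frac12$. Corollary 5.2 removes $a$ for any $\varepsilon<\frac14$.

## 6. Lower Bounds

Our lower bounds apply to a requirement that both $\Pi^-$ and $\Pi^+$ meet.

**Definition 6.1.** A candidate set $\Pi$ is *$\varepsilon$-tight* if each of its actions has gap at most $\varepsilon$ in some consistent world, and $V^\Pi_M\ge V_M-\varepsilon$ in every consistent world $M$.

We first build a test with which an agent can detect a nonuniform noise distribution. Call a vector in $\{\pm1\}^k$ *balanced* if its entries sum to zero, and let $\mathbf u$ be the uniform distribution on $k$ points.

**Lemma 6.2.** *Let $d\le k$ be powers of two, with $k\ge4$. In time $2^{O(k)}$ one can construct a set $\mathcal G$ of at most $2k^52^d$ balanced vectors, closed under negation, such that every distribution $p$ on $k$ points satisfies*

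$$\max_{g\in\mathcal G}\langle g,p\rangle\ge\tfrac14\sqrt{d/k}\;\|p-\mathbf u\|_1 .$$

*Proof.* Put $v=p-\mathbf u$, and split the coordinates into $d$ equal groups. Obtain four-wise independent signs $\xi_1,\dots,\xi_k$ by taking one bit of each value of a random polynomial of degree at most three over the field with $k$ elements. There are $k^4$ outcomes.

For a group $C$, the sum $X=\sum_{i\in C}\xi_iv_i$ has $\mathbb EX^2=\|v_C\|_2^2$ and $\mathbb EX^4\le3\|v_C\|_2^4$. By Hölder's inequality,

$$\mathbb E|X|\ge\|v_C\|_2/\sqrt3\ge\sqrt{d/(3k)}\,\|v_C\|_1 .$$

Sum over the groups. Some outcome, with its signs reversed on suitable groups, gives a vector $\xi'$ with $\langle\xi',v\rangle\ge\sqrt{d/(3k)}\,\|v\|_1$. The list of all outcomes with all reversals has at most $k^42^d$ members and does not depend on $p$.

For each $\xi'$ in the list, subtract its mean from every coordinate and divide by two. This halves its inner product with $v$ and places it in the polytope $\{x\in[-1,1]^k:\sum_ix_i=0\}$. Since $k$ is even, the vertices of this polytope are the balanced vectors. By Carathéodory's theorem, the point is a convex combination of at most $k$ of them, which linear programming finds. Put these vectors and their negations into $\mathcal G$. The claim follows because $\langle g,p\rangle=\langle g,v\rangle$ for balanced $g$, and $2\sqrt3<4$. $\square$

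**Lemma 6.3.** *Let $j$ be odd. The majority of $j$ independent signs with mean $\beta\ge0$ is positive with probability at least $\frac12+\frac16\min(1,\beta\sqrt j)$.*

*Proof.* Write $j=2i+1$. The probability is $\frac12$ at $\beta=0$, and its derivative is $\frac j2\binom{2i}{i}4^{-i}(1-\beta^2)^i\ge0$. We have $\binom{2i}{i}4^{-i}\ge1/\sqrt{2j}$. For $\beta\le1/\sqrt j$ we also have $(1-\beta^2)^i\ge\frac12$, so on this range the derivative is at least $\sqrt j/6$. $\square$

Known constants can be built from binary rewards. For $\alpha\ge\frac12$, any $x\in[0,1]$ can be written as $(1-\alpha)b+\alpha x'$ with $b\in\{0,1\}$ and $x'\in[0,1]$. Iterating $\ell$ times gives a deterministic *chain* whose value is within $\alpha^\ell$ of $x$.

We also use the quasi-linear PCP theorem in its bounded-degree form (Dinur, 2007). There are constants $\eta\in(0,1)$ and $\Delta$, a finite alphabet $\Sigma$, and a polynomial-time map from 3-CNF formulas of size $n_0$ to constraint systems with $n\le n_0(\log n_0)^{O(1)}$ variables over $\Sigma$. Each constraint involves two distinct variables, and each variable occurs in between $1$ and $\Delta$ constraints. A satisfiable formula gives a satisfiable system. For an unsatisfiable formula, every assignment violates at least a fraction $\eta$ of the constraints.

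**Theorem 6.4.** *(a) There is an absolute constant $c>0$ such that the following holds whenever $\alpha\ge\frac12$ and $q^{-h}\le\varepsilon\le c$. Some noise theory has an action which beats all alternatives by more than $\varepsilon$ in one consistent world, but has gap at least $3\varepsilon/2$ in every mixture of at most $c\,h^2\ln q/\varepsilon^2$ corners.*

*(b) Suppose that an algorithm computes $\varepsilon$-tight sets for all noise theories in time $N^{O(h^x(\ln q)^y\varepsilon^{-z})}$, for constants $x,y,z\ge0$. If $x<2$, or $y<1$, or $z<2$, then 3SAT can be solved in time $2^{O(n_0^{1-\delta})}$ for some $\delta>0$.*

Part (a) is unconditional, and shows that $K$ has the optimal order. Part (b) does not require the exponential time hypothesis. Its conclusion contradicts even the weaker assumption that 3SAT needs time $2^{n_0^{1-o(1)}}$ (cf. MIT Hardness Group et al., 2026).

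*Proof.* One construction serves for both parts.

*Parameters.* Assume $\alpha\ge\frac12$ and $q^{-h}\le\varepsilon\le c$. Put

$$\tau=\eta/12,\qquad\rho=4^{38}\varepsilon,\qquad H=\lceil h\rceil .$$

Let $j$ be the odd member of $\{H,H+1\}$. Let $d$ be the largest power of two not exceeding $h\log_2q$, and let $k$ be the largest power of two not exceeding $(\tau/(12\rho))^2dh$. Then $k=\Theta(h^2\ln q/\varepsilon^2)$. For small enough $c$, we have $\rho\le\eta/8$ and $k\ge\max(d,\,12/\eta,\,6\Delta)$. Also $k\le dh/\varepsilon^2\le q^{4h}$, so the set of Lemma 6.2 satisfies $|\mathcal G|\le q^{22H}$.

*Blocks.* Take a constraint system as above, with $n\ge k^7$ variables and $m\ge n/2$ constraints. We partition its variables into $k$ blocks. The *type* of a constraint is the ordered pair of blocks containing its variables. We require at most $2n/k$ variables in each block and at most $2m/k^2$ constraints of each type.

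Assign variables to blocks uniformly and four-wise independently, using a sample space of size $O(n^4)$. Constraints with no common variable have independent types, so each type count has variance at most $2\Delta m$. By Chebyshev's inequality, the requirements fail with probability at most $k^3/n+2\Delta k^6/m<1$. A search of the sample space therefore finds a suitable partition.

*The theory.* A noise value is a pair $(i,\sigma)$, where $\sigma$ is an assignment to block $i$. To *win* is to enter an absorbing state of reward $1$, and to *lose* is to enter one of reward $0$. The initial state $s_0$ has two actions. The action *audit* starts the following stages, during which all rewards are zero.

1. Two noise values $(i,\sigma)$ and $(i',\sigma')$ are drawn. If $i\ne i'$ and they violate a constraint of type $(i,i')$, the agent wins.
2. Otherwise, the agent spends $22H$ actions naming a vector $g\in\mathcal G$.
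3. Then $j$ noise values are drawn. The agent wins if $g$ is positive on a majority of their block indices, and loses otherwise.

A complete audit takes $L=3+22H+j\le37h$ steps, including the step at $s_0$. Since $\alpha^h\ge\frac14$, we have $\alpha^L\rho\ge4\varepsilon$. The other action, *accept*, starts a chain whose value is within $\varepsilon/2$ of $\alpha^L/2+2\varepsilon$.

Besides its position in the process, a state need only remember one noise value, or a partial name, or $g$ and a count. Since $q^{O(h)}\le2^{O(k)}$, the theory has size $N=2^{O(n/k)}$ and can be built in time $2^{O(n/k)}$.

*Satisfiable systems.* Let the noise be uniform on the $k$ restrictions of a satisfying assignment. Stage 1 never wins. Stage 3 wins with probability exactly $\frac12$, because $g$ is balanced. So *audit* has value $\alpha^L/2$, and *accept* beats it by at least $3\varepsilon/2$. By continuity, *accept* beats it by more than $\varepsilon$ under some distribution of full support.

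*Unsatisfiable systems.* Let $\mu$ be any noise distribution of full support, and let $p$ be the distribution of its block index. We show that the agent can win the audit with probability at least $\frac12+\rho$.

First suppose that $\|p-\mathbf u\|_1>2\tau$. Lemma 6.2 provides a vector $g$ whose mean $\beta$ satisfies

$$\beta\sqrt j\ge\frac\tau2\sqrt{dh/k}\ge6\rho .$$

Lemma 6.3 gives the claim.

Otherwise, $\mu$ is within total variation $\tau$ of the distribution $\mu'$ which has a uniform index and the same conditional distributions of assignments. Draw an assignment for each block independently from these conditional distributions. The combined assignment violates at least $\eta m$ constraints, and hence constraints of at least $\eta k^2/2$ types. At most $k$ types have equal indices. For $i\ne i'$, the assignments to blocks $i$ and $i'$ are distributed as in stage 1, given those indices. So stage 1 wins with probability at least $\eta/2-1/k$ under $\mu'$, and at least

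$$\eta/2-1/k-2\tau\ge\eta/4$$

under $\mu$. Since $\mathcal G$ is closed under negation, stage 3 can always be won with probability at least $\frac12$. The total is at least $\frac12+\eta/8\ge\frac12+\rho$.

In both cases, *audit* has value at least $\alpha^L/2+4\varepsilon$, so *accept* has gap at least $3\varepsilon/2$. Consequently, an $\varepsilon$-tight set contains *accept* if and only if the system is satisfiable.

*Part (a).* Use the construction with no variables or constraints, so that the corners are the $k$ indices. Near the uniform distribution, *accept* beats *audit* by more than $\varepsilon$. A mixture of at most $k/2$ corners has $\|p-\mathbf u\|_1\ge1>2\tau$. The first case above, which does not use full support, gives *accept* a gap of at least $3\varepsilon/2$. Decreasing $c$ if necessary completes the proof.

*Part (b).* Given a system with $n$ variables, put $t=\lceil n^{1/20}\rceil$. Take $c$ rational, and choose the parameters as follows.

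| Case | $h$ | $q$ | $\varepsilon$ | resulting $k$ |
|---|---|---|---|---|
| $x<2$ | $t$ | $2$ | $c$ | $\Theta(t^2)$ |
| $y<1$ | $2$ | $2^t$ | $c$ | $\Theta(t)$ |
| $z<2$ | $\lceil\log_2t\rceil$ | $2$ | $1/t$ | $\Theta(t^2\log^2t)$ |

For large $n$, each row satisfies $q^{-h}\le\varepsilon\le c$ and $n\ge k^7$. In each row, the algorithm's exponent is $O(k^{1-\gamma})$ for some $\gamma\in(0,1)$. Satisfiability is then decided in time $2^{O(nk^{-\gamma})}\le2^{O(n^{1-\gamma/20})}$. Since $n\le n_0(\log n_0)^{O(1)}$, the claim follows. $\square$

Finally, Corollary 5.1 cannot be extended to arbitrary lists of dominance statements unless $\mathrm P=\mathrm{NP}$. Wiesemann et al. (2013) and Song and Marrero (2026) prove related hardness results for numerical uncertainty sets.

**Proposition 6.5.** *If dominance statements may refer to different orders, computing an $\varepsilon$-tight set is NP-hard for $\alpha=\frac12$, $q=3$ and $\varepsilon=\frac1{200}$.*

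*Proof.* It is NP-hard to distinguish satisfiable 3-CNF formulas from those in which at most $90\%$ of the clauses can be satisfied (Håstad, 2001). Mutual dominance with respect to a two-level order expresses an equality $P(U|s,a)=P(U|s',a')$.

Let an action *audit* at $s_0$ lead to one of the clause states $c_i$. Add auxiliary states $e_i$ with one action and two successors: $c_i$ and a common losing state. Require that $e_i$ and $(s_0,\textit{audit})$ reach $c_i$ with equal probability, and that all the $e_i$ lose with equal probability. This forces the clause to be uniform.

In a clause state, the agent chooses one of its literals. Each literal state leads to its own winning state or its own losing state. For each variable, let $U$ consist of the winning state of its positive literal and the losing state of its negative literal. One equality on $U$ makes the two winning probabilities sum to one.

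The value of *audit* is convex in these probabilities, so its supremum is approached at a Boolean assignment. The supremum is $\frac18$ times the largest fraction of clauses that can be satisfied. Give $s_0$ a second action which starts a chain of value within $0.001$ of $0.95/8$. An $\varepsilon$-tight set then contains *audit* exactly when the formula is satisfiable. $\square$

## 7. Conclusion

The possibly optimal actions of a qualitative MDP can be bracketed to any accuracy, at any discount factor, by solving averages of a number of corners that is independent of the state space. For unknown noise, this gives an approximation scheme with a matching lower bound on its exponent. The exponent is large, and we have not evaluated the algorithm experimentally. Whether the smooth dynamics of physical control problems permit a much smaller one remains open.
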